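# The price of tuning multiple ridge penalties for correlated clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ridge regression with a separate penalty for each of $K$ clusters of covariates, and ask how much is lost by choosing the penalties from the data. The design is fixed and arbitrary, the noise is Gaussian with known variance $\sigma^2$, and the loss is the in-sample squared prediction error. For given clusters, we show that the risk $R^*$ of the best penalties is attained, with leading constant one, up to a remainder of order $\sigma^2K\min\{\log(e+n/K),\log(1+K+R^*/\sigma^2)\}$. The second bound does not involve the dimensions, the correlations or the signal size. The first is the exact worst-case order over designs for $2\le K\le n$ and $n\ge4$. Thus the constant tuning cost known for one penalty fails already for two. Finally, if learning parity with noise is hard, no polynomial-time estimator has a remainder $\sigma^2\mathrm{poly}(K)\,n^{1-\delta}$ on all designs, for any $\delta>0$.

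**Keywords and phrases:** Multiple penalties, Correlated clusters, Ridge regression, Oracle inequality, Computational lower bound.

## 1. INTRODUCTION

Covariates often come in clusters, such as stocks in sectors or genes in pathways. The clusters differ in their internal correlation and in their relevance to the response, and they are usually correlated with one another. The Ridge [14] and the Elastic Net [29] stabilize such regressions, but they penalize every cluster at the same level.

Cao, Wang and Yang [6] proposed Multiple penalized regularization (MPR), which gives each cluster its own $l_1$ and $l_2$ penalties. Their experiments show a gain over a single penalty, while their theorems give the same guarantees as for the Lasso. The best choice of many penalties is of course at least as good as the best single penalty. The question is whether this gain survives when the penalties are estimated. It arises already for the $l_2$ penalties, which are also used in additive models [13, 27] and in genomics [25].

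For one ridge penalty the answer is known. Li [19] proved asymptotic optimality of Mallows' criterion [20]. Kneip [16] showed that its risk exceeds the best risk $R^*$ by at most $C(\sigma\sqrt{R^*}+\sigma^2)$. Bellec and Yang [4] reduced the excess to $C\sigma^2$ by aggregation, for every design and however fine the grid of penalties. These proofs use the fact that the smoothing matrices commute and are totally ordered. Both properties fail for two correlated clusters.

Less is known for several penalties. Aggregation results [8, 3, 22] start from finitely many smoothers, and [4] allows finitely many ordered families. They can be applied to a grid, but the discretization error then depends on the signal and the design. Feng and Simon [10] study split-sample validation under Lipschitz conditions. Ignatiadis and Lolas [15] obtain asymptotic optimality in a random effects model with a fixed number of groups. Algebraic methods give bounds for tuning across many independent data sets [2, 18], and Sharma [24] studies the complexity of optimizing tuning criteria.

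In this paper, we determine the worst-case cost of tuning $K$ ridge penalties on one data set, for fixed designs and Gaussian noise of known variance. There are three results.

* The oracle inequalities of [16] and [4] extend to arbitrary correlated clusters, with $\sigma^2$ replaced by $\sigma^2K\log(1+K+R^*/\sigma^2)$. No condition is placed on the design, the mean or the range of the penalties.
* The worst-case cost is of exact order $\sigma^2K\log(e+n/K)$ for $2\le K\le n$ and $n\ge 4$. The logarithm is caused by correlation between clusters, and no estimator avoids it.
* Under standard hardness assumptions for noisy parities, no polynomial-time estimator approaches these guarantees when $K$ grows. This includes estimators that never select a penalty.

The upper bounds concern $l_2$ penalties only. The lower bounds also apply to MPR with both kinds of penalties on the same clusters.

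Section 2 gives the model and the estimators. Section 3 contains the statistical results and Section 4 the computational ones. Section 5 concludes. All proofs are in the Appendix.

## 2. METHOD

Consider the model
$$y=\mu+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$
with a fixed design $X\in\mathbb R^{n\times p}$. The linear model is the case $\mu=X\beta$. Our upper bounds do not require it. The risk of an estimator $\hat\mu$ is $R(\hat\mu)=E\|\hat\mu-\mu\|^2$.

Let $A_1,\dots,A_K$ be a partition of the covariates into clusters. The MPR criterion with $l_2$ penalties is
$$\hat\beta:=\arg\min_\beta\Big\{\frac12\|y-X\beta\|^2+\frac12\sum_{k=1}^K\lambda_k\|\beta_{A_k}\|^2\Big\},\qquad \lambda_k\in(0,\infty].$$
Set $t_k=1/\lambda_k$ and $G_k=X_{A_k}X_{A_k}^{\mathrm T}$. Then $X\hat\beta=H_ty$, where
$$V_t=\sum_{k=1}^Kt_kG_k,\qquad \Omega_t=(I+V_t)^{-1},\qquad H_t=I-\Omega_t.\tag{1}$$
The $G_k$ can be any positive semidefinite matrices, so (1) also covers ridge regression with a weighted sum of $K$ kernels.

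We allow the clusters to be selected from a finite list $\mathcal P$ of partitions into $K$ clusters. The list may depend on $X$ but not on $y$. Let $\mathcal H$ be the closure of the set of all $H_t$, over $t\in[0,\infty)^K$ and over $\mathcal P$. It is compact, and its members satisfy $0\preceq H\preceq I$. The oracle risk is
$$R^*=R^*(\mu)=\min_{H\in\mathcal H}R(Hy),\qquad R(Hy)=\|(I-H)\mu\|^2+\sigma^2\|H\|_F^2 .$$
We call $R(\hat\mu)-R^*$ the regret of $\hat\mu$.

**Algorithm**

*Criterion.* For a matrix $H$, let $C_p(H)=\|y-Hy\|^2+2\sigma^2\operatorname{tr}H$.

*Selection.* Let $\hat H$ minimize $C_p$ over $\mathcal H$, and set $\hat\mu_C=\hat Hy$.

*Aggregation.* For a probability measure $\nu$ on $\mathcal H$, write $H_\nu=\int H\,d\nu$. Let $\hat\nu$ minimize
$$C_p(H_\nu)+\int C_p(H)\,d\nu(H),\tag{2}$$
and set $\hat\mu_Q=H_{\hat\nu}y$.

The minimizers exist by compactness, and we take measurable versions. Neither procedure is new. The first is Mallows' rule, and the second is $Q$-aggregation [23, 8, 3] applied to the whole family $\mathcal H$.

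## 3. THEORETICAL RESULTS

Throughout, $C$ denotes an absolute constant whose value may change from line to line. We first give the upper bound.

**Theorem 1.** *For any $X$, $\mathcal P$ and $\mu\in\mathbb R^n$, let*
$$\Delta=K\min\Big\{\log\Big(e+\frac nK\Big),\ \log\Big(1+K+\frac{R^*}{\sigma^2}\Big)\Big\}+\log|\mathcal P| .$$
*Then*
$$R(\hat\mu_Q)\le R^*+C\sigma^2\Delta,\qquad R(\hat\mu_C)\le R^*+C\big(\sigma\sqrt{R^*\Delta}+\sigma^2\Delta\big).$$

**Remark 1.** For given clusters, Mallows' rule has risk $(1+o(1))R^*$ whenever $K\log(K+1)=o(R^*/\sigma^2)$. Thus any gain of several penalties over one penalty is realized from the data, up to the stated remainder. The theorem needs no restricted eigenvalue or irrepresentable condition.

**Remark 2.** If $\sigma^2$ is replaced in $C_p$ by any estimator $\hat\sigma^2$, possibly dependent on $y$, Theorem 1 holds with $\Delta+nE(\hat\sigma^2/\sigma^2-1)^2$ in place of $\Delta$. The proof covers this case.

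**Remark 3.** The proof replaces the ordering of the smoothers by the degree of an algebraic variety. The ridge equations are bilinear in $t$ and the residual, which gives degrees of order $\binom{2n}{K}$. To remove $n$, we show that the smoothers of risk at most $r^2\sigma^2$ are a Lipschitz image of a piece of a variety whose degree depends only on $K$ and $r$.

We then show that the remainder cannot be improved by any method.

**Theorem 2.** *Let $2\le K\le\rho\le n$ be integers with $\rho\ge4$. There are a design with $n$ rows and one partition into $K$ clusters with the following property. For every estimator $\hat\mu$ there is a mean $\mu=X\beta$ such that $R^*\le\rho\sigma^2$ and*
$$R(\hat\mu)-R^*\ge\frac{\sigma^2K}{480}\log\Big(e+\frac\rho K\Big).$$

Taking $\rho=n$ and using Theorem 1, we obtain for $2\le K\le n$ and $n\ge4$
$$\sup_{X,\,A_1,\dots,A_K}\ \inf_{\hat\mu}\ \sup_\mu\ \{R(\hat\mu)-R^*\}\asymp\sigma^2K\log(e+n/K).$$
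If the last supremum is restricted to $R^*\le\rho\sigma^2$, with $K^2\le\rho\le n$, the order is $\sigma^2K\log\rho$. The estimator $\hat\mu_Q$ attains it without knowing $\rho$.

**Remark 4.** If the clusters span mutually orthogonal spaces, the problem splits into $K$ problems with one penalty, and [4] gives a cost of order $K\sigma^2$. The logarithm is therefore due to correlation between clusters. It is not caused by unequal column norms. Rotating the columns within a cluster and rescaling the cluster leave $\mathcal H$ unchanged, and can make all the norms equal.

## 4. COMPUTATIONAL RESULTS

Both estimators require a global search over $K$ parameters. In practice such criteria are minimized by local methods [13, 27]. We now ask whether any efficient estimator can satisfy Theorem 1.

In the noisy parity problem one observes independent random sets $S_1,\dots,S_N\subset\{1,\dots,q\}$ and signs $b_1,\dots,b_N$. Under the null law, the signs are independent, uniform, and independent of the sets. Under the planted law, $b_i=e_i\prod_{j\in S_i}s_j$. Here $s$ is uniform on $\{\pm1\}^q$, and the $e_i$ are independent signs with $P(e_i=-1)=1/10$. The advantage of a test is the absolute difference of its acceptance probabilities under the two laws.

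**Condition 1.** *When the $S_i$ are uniform subsets and $N$ is any polynomial in $q$, the advantage of every randomized polynomial-time test decays faster than every power of $q$.*

**Condition 2.** *For every fixed integer $m\ge1$, when the $S_i$ are uniform subsets of size $3m$ and $N=q^m$, the advantage of every randomized polynomial-time test tends to zero.*

Condition 1 is the usual assumption that learning parity with noise is hard [5]. Condition 2 is its sparse version, which goes back to [1] and is supported by the lower bounds in [17]. Both are unproved. By a polynomial-time estimator we mean a randomized algorithm that is given an integer design and a partition, reads polynomially many bits of $y$, and runs in polynomial time.

**Theorem 3.** *Let $\sigma=1$, $|\mathcal P|=1$, and let $a\ge1$ be an integer.*

*(i) Under Condition 1, no polynomial-time estimator satisfies*
$$R(\hat\mu)\le R^*+aK^an^{1-1/a}$$
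*for all designs, partitions and means $\mu=X\beta$.*

*(ii) Under Condition 2, the same is true of the inequality*
$$R(\hat\mu)\le\Big(1+\frac1{300a+400}\Big)R^*+aK^a .$$

*Both statements remain true for designs with integer entries bounded by $50K^2$.*

**Remark 5.** By Theorem 1, $\hat\mu_Q$ satisfies both inequalities when $a$ is large. Theorem 3 therefore separates statistical from computational feasibility. It says more than that $C_p$ is hard to minimize, since the estimator may return any vector. Reducing an average-case problem to unrestricted prediction follows the approach of Daniely, Linial and Shalev-Shwartz [9].

**Remark 6.** Allowing $l_1$ penalties on the same clusters can only decrease $R^*$. Hence Theorems 2 and 3 also hold for the oracle over the full MPR penalty.

## 5. CONCLUSION

We have studied the choice of one ridge penalty for each of $K$ arbitrarily correlated clusters. Statistically, each penalty costs at most a logarithmic multiple of $\sigma^2$, and the logarithm is necessary from $K=2$ on. Computationally, the cost can be almost linear in $n$ if noisy parities are hard.

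Some questions remain. When $R^*/\sigma^2$ is close to $K$ and $n$ is much larger, our bounds differ by a factor of up to $\log K$. Theorem 1 does not cover $l_1$ penalties or the response-based clustering rule of [6]. The best risk ratio attainable in polynomial time is also not determined here.

## APPENDIX

By scaling, take $\sigma=1$. We write $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. We use three standard facts.

**(F1)** [7] Let $Z\subset\mathbb C^N$ be an irreducible algebraic variety of dimension $\ell\ge1$ and degree $D$. For $z\in Z$, the $2\ell$-dimensional volume of $Z\cap B(z,r)$ lies between $\omega r^{2\ell}$ and $D\omega r^{2\ell}$, where $\omega$ is the volume of the unit ball of $\mathbb C^\ell$.

**(F2)** (Multihomogeneous Bézout bound [21].) Consider a system in $(t,x)\in\mathbb C^\ell\times\mathbb C^m$ with $m$ equations of degree at most one in each of $t$ and $x$, and $\ell$ affine equations in $x$ alone. It has at most $\binom m\ell$ isolated solutions.

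**(F3)** (Chaining [26, Theorem 2.2.4].) Let $i\in\{1,2\}$, and let a process with continuous paths satisfy $\|Y_s-Y_t\|_{\psi_i}\le d(s,t)$. If $N(u)$ denotes the covering numbers for $d$, then
$$\Big\|\sup_{d(s,t)\le\delta}|Y_s-Y_t|\Big\|_{\psi_i}\le C\int_0^\delta\log^{1/i}(1+N(u))\,du .$$

We first bound the covering numbers of the solutions of a parametric linear system. Bounds of this type are classical for semialgebraic sets [28]. The use of complex volume to count separated points goes back at least to Gromov [12].

**Lemma 1.** *Let $M(t)$ be an $m\times m$ matrix and $b(t)$ an $m$-vector, both affine in $t\in\mathbb R^K$. Let $\Psi$ be an affine map from $\mathbb R^m$ to a Euclidean space, and put $\varphi(t)=\Psi(M(t)^{-1}b(t))$ wherever $M(t)$ is invertible. Every subset of the image of $\varphi$ with diameter at most $\rho$ contains an $\eta$-net of size at most*
$$\Big(\frac{e(m+K)}K\Big)^K\Big(1+\frac{2\rho}\eta\Big)^{2K}.$$

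*Proof of Lemma 1.* Extend $\varphi$ to complex $t$, and let $Z$ be the Zariski closure of its image. It is irreducible, and its dimension $\ell\le K$ is the maximal rank of the differential of $\varphi$. The case $\ell=0$ is trivial.

Choose an $\ell$-dimensional affine subspace of $\mathbb C^K$ on which the differential has rank $\ell$ at some point, and restrict $\varphi$ to it. The restriction is dominant and generically finite. Hence there is a nonempty Zariski open set $Z_0\subset Z$ over which its fibers are finite and nonempty. A generic affine subspace of codimension $\ell$ meets $Z$ in $\deg Z$ points, all in $Z_0$. Each of them gives an isolated solution of the system formed by $M(t)x=b(t)$ and $\ell$ affine equations in $\Psi(x)$. By (F2),
$$\deg Z\le\binom m\ell\le\binom{m+K}K\le\Big(\frac{e(m+K)}K\Big)^K .$$

Now take $N$ points of the subset at mutual distances greater than $\eta$. The balls of radius $\eta/2$ around them are disjoint, and lie in the ball of radius $\rho+\eta/2$ around any one of the points. By (F1), $N(\eta/2)^{2\ell}\le\deg Z\,(\rho+\eta/2)^{2\ell}$. A maximal such set is the required net. □

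For a matrix $B$, define
$$d(B)^2=E\|By\|^2=\|B\mu\|^2+\|B\|_F^2 .$$
Then $d(H-H')$ is the Euclidean distance between $(H,H\mu-\mu)$ and $(H',H'\mu-\mu)$. The norm of the first of these points is $R(Hy)^{1/2}$. The next lemma removes the dimension.

**Lemma 2.** *Fix one partition. For $r\ge1$, let $T_r=\{t\in[0,\infty)^K:R(H_ty)\le r^2\}$. For $0<\eta\le1$, the set $\{H_t:t\in T_r\}$ contains an $\eta$-net for $d$ of size at most $\exp\{CK\log(2Kr/\eta)\}$.*

*Proof of Lemma 2.* Assume that $T_r$ is nonempty, and let $\tau_k=\sup\{t_k:t\in T_r\}\in[0,\infty]$. Split the spectral decomposition of $G_k$ as $G_k=G_k'+G_k''$, where $G_k'$ contains the positive eigenvalues $\gamma$ with $\tau_k\gamma>1/(2K)$.

Let $j$ be the rank of $G_k'$. For some $t\in T_r$, the matrix $t_kG_k$ has $j$ eigenvalues above $1/(2K)$. Since $V_t\succeq t_kG_k$, the matrix $H_t$ has at least $j$ eigenvalues above $1/(2K+1)$. As $\|H_t\|_F\le r$, we get $j\le9K^2r^2$. Thus the ranges of all the $G_k'$ lie in one subspace $W$ with $\dim W\le9K^3r^2$.

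Define $V_t'$, $\Omega_t'$ and $H_t'$ by (1) with $G_k'$ in place of $G_k$, and put $V_t''=V_t-V_t'$. For $t\in T_r$ we have $\|V_t''\|_{op}\le1/2$. Since $0\preceq V_t',V_t''\preceq V_t$, monotonicity of eigenvalues gives
$$\|H_t'\|_F\le r,\qquad \|V_t''\|_F\le3r/2 .$$
The second bound uses $v\le\frac32\,v/(1+v)$ for $0\le v\le1/2$. Moreover,
$$\Omega_t'=(I+\Omega_t'V_t'')\,\Omega_t,\tag{3}$$
so $\|\Omega_t'\mu\|\le\frac32\|\Omega_t\mu\|\le3r/2$. Therefore
$$\Phi(t)=(H_t',\ \Omega_t'\mu,\ V_t'')$$
has Euclidean norm at most $3r$ on $T_r$.

We next show that $\Phi(t)$ determines $H_t$ in a Lipschitz way. By (3), $\Omega_t=J_t\Omega_t'$, where $J_t=(I+\Omega_t'V_t'')^{-1}$ and $\|J_t\|_{op}\le2$. Let $s,t\in T_r$ satisfy $\|\Phi(s)-\Phi(t)\|\le\delta$. Then $\|\Omega_s'V_s''-\Omega_t'V_t''\|_F\le3\delta/2$, so $\|J_s-J_t\|_F\le6\delta$. It follows that
$$\|\Omega_s-\Omega_t\|_F\le8\delta,\qquad\|(\Omega_s-\Omega_t)\mu\|\le9r\delta+2\delta .$$
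Hence $d(H_s-H_t)\le14r\delta$.

Finally, $\Phi(t)$ is an affine function of the solution $(Y,u)$ of
$$(I_W+V_t'|_W)\,Y=I_W,\qquad u=t .$$
This linear system has $m=(\dim W)^2+K\le82K^6r^4$ unknowns. Apply Lemma 1 with diameter $6r$ and precision $\eta/(14r)$. □

Fix $H^*\in\mathcal H$ with $R(H^*y)=R^*$. For $B=H-H^*$ with $H\in\mathcal H$, we have $\|B\|_{op}\le1$. Define
$$Z(B)=2\epsilon^{\mathrm T}By-2\operatorname{tr}B,\qquad S_\alpha=\sup_{B\in\mathcal H-H^*}\Big\{Z(B)-\alpha\|By\|^2+\frac\alpha4d(B)^2\Big\}.$$
By continuity, the supremum may be restricted to the matrices $H_t-H^*$.

**Lemma 3.** *For $0<\alpha\le1/2$,*
$$ES_\alpha\le\frac C\alpha\Big[K\min\Big\{\log\Big(e+\frac nK\Big),\ \log\frac{1+K+R^*}\alpha\Big\}+\log|\mathcal P|\Big].$$

*Proof of Lemma 3.* We prove the two bounds separately.

*The bound involving $n$.* Let $q_B(\epsilon)=Z(B)-\frac\alpha2\|By\|^2$. This is a quadratic polynomial in $\epsilon$ with mean $-\frac\alpha2d(B)^2$. The expression in $S_\alpha$ equals
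$$q_B(\epsilon)-Eq_B-\frac\alpha4d(B)^2-\frac\alpha2\|By\|^2 .\tag{4}$$
Let $\epsilon'$ be an independent copy of $\epsilon$, and let $E'$ denote expectation over $\epsilon'$. Put $y'=\mu+\epsilon'$, $g=\epsilon-\epsilon'$ and $z=(y+y')/2$. Then $g\sim N(0,2I)$ is independent of $z$. Since $q_B$ is quadratic, its increment is given by its gradient at the midpoint:
$$q_B(\epsilon)-q_B(\epsilon')=g^{\mathrm T}v_B,\qquad v_B=B(4z-2\mu-\alpha Bz).$$
We have $\|v_B\|\le\frac94\|By\|+\frac94\|By'\|+2\|B\mu\|$, so $E'\|v_B\|^2\le15\{\|By\|^2+2d(B)^2\}$. Thus (4) is at most $E'\{g^{\mathrm T}v_B-\alpha\|v_B\|^2/120\}$, and
$$ES_\alpha\le E\sup_B\Big\{g^{\mathrm T}v_B-\frac\alpha{120}\|v_B\|^2\Big\}.\tag{5}$$

Condition on $z$. Write $B=\Omega^*-\Omega_t$ with $\Omega^*=I-H^*$, and let $w=4z-2\mu-\alpha\Omega^*z$. Then $v_B=\Omega^*(w+\alpha x_1)-x_2$, where
$$(I+V_t)x_1=z,\qquad(I+V_t)x_2-\alpha x_1=w .$$
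So Lemma 1 applies to each partition with $m=2n$.

Let $\Lambda=K\log(e+n/K)+\log|\mathcal P|$. Let $F(\rho)\ge0$ be the supremum of $g^{\mathrm T}v$ over $v=0$ and the $v_B$ of norm at most $\rho$. By Lemma 1 and (F3), $\|F(\rho)\|_{\psi_2}\le C\rho\sqrt\Lambda$. With $\rho_j=2^j\sqrt\Lambda/\alpha$, the supremum in (5) is at most
$$F(\rho_0)+\sum_{j\ge1}\Big(F(\rho_j)-\frac{\alpha\rho_{j-1}^2}{120}\Big)_+ .$$
Since $(x-c)_+\le x^3/c^2$ for $x\ge0$ and $c>0$, the expectation is at most
$$C\rho_0\sqrt\Lambda+C\sum_{j\ge1}\frac{\Lambda^{3/2}}{\alpha^2\rho_j}\le\frac{C\Lambda}\alpha .$$

*The bound involving $R^*$.* Let $Y_B=Z(B)-\alpha\|By\|^2+\alpha d(B)^2$, so that $S_\alpha=\sup_B\{Y_B-\frac34\alpha d(B)^2\}$. Expanding,
$$Y_B=\epsilon^{\mathrm T}Q_B\epsilon-\operatorname{tr}Q_B+w_B^{\mathrm T}\epsilon,\qquad Q_B=2B-\alpha B^2,\qquad w_B=2B\mu-2\alpha B^2\mu .$$
For symmetric $Q$ and $|s|\,\|Q\|_{op}\le1/4$, diagonalization gives
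$$\log E\exp\{s(\epsilon^{\mathrm T}Q\epsilon-\operatorname{tr}Q+w^{\mathrm T}\epsilon)\}\le s^2(2\|Q\|_F^2+\|w\|^2).\tag{6}$$
Here $\|Q_B\|_{op}\le\frac52$, $\|Q_B\|_F\le\frac52\|B\|_F$ and $\|w_B\|\le3\|B\mu\|$. Taking $s=\alpha/26$ yields
$$E\exp\Big\{\frac\alpha{26}\Big(Y_B-\frac\alpha2d(B)^2\Big)\Big\}\le1 .\tag{7}$$

For $j\ge0$, set
$$r_j=2^j\alpha^{-2}(1+K+R^*+\log|\mathcal P|),\qquad\Lambda_j=K\log r_j+\log|\mathcal P| .$$
Note that $r_0\ge2\sqrt{R^*}$. Let $\mathcal B_j$ be the set of $H_t-H^*$, over all partitions, with $R(H_ty)\le r_j^2$. On $\mathcal B_j$ we have $d(B)\le2r_j$. For $B,B'\in\mathcal B_j$, the identity $B^2-B'^2=B(B-B')+(B-B')B'$ gives
$$\|Q_B-Q_{B'}\|_F+\|w_B-w_{B'}\|\le Cr_j\,d(B-B') .$$
By (6), $\|Y_B-Y_{B'}\|_{\psi_1}\le Cr_j\,d(B-B')$.

Let $M_j$ be the positive part of $\sup_{\mathcal B_j}\{Y_B-\frac\alpha2d(B)^2\}$. By Lemma 2, $\mathcal B_j$ has a $1/r_j$-net of size at most $e^{C\Lambda_j}$. By (7) and a union bound, the positive part of the maximum over this net has $L_2$ norm at most $C\Lambda_j/\alpha$. Moving from $B$ to its nearest net point changes $d(B)^2$ by at most $4$. By Lemma 2 and (F3), the largest resulting change in $Y_B$ has $L_2$ norm at most $C\Lambda_j$. Hence $EM_j^2\le C\Lambda_j^2/\alpha^2$.

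If $B\in\mathcal B_j\setminus\mathcal B_{j-1}$, the triangle inequality gives $d(B)\ge r_{j-1}-\sqrt{R^*}\ge r_j/4$. Therefore
$$S_\alpha\le M_0+\sum_{j\ge1}\Big(M_j-\frac{\alpha r_j^2}{64}\Big)_+ .$$
We have $(x-c)_+\le x^2/c$, $\Lambda_j\le(j+1)\Lambda_0$ and $\Lambda_0\le\alpha^2r_0^2$. Thus
$$ES_\alpha\le\frac{C\Lambda_0}\alpha+\frac{C\Lambda_0^2}{\alpha^3r_0^2}\le\frac{C\Lambda_0}\alpha .$$
Finally, $K\log(1+x/K)\le x$ gives $\Lambda_0\le2K\log\{(1+K+R^*)/\alpha\}+2\log|\mathcal P|$. □

*Proof of Theorem 1.* We allow $C_p$ to use an estimator $\hat\sigma^2$, as in Remark 2. Let $D=n(\hat\sigma^2-1)^2$ and $\Delta'=\Delta+ED$, so that $\Delta'=\Delta$ when the variance is known. Write $\mathcal L(H)=\|Hy-\mu\|^2$. For $B=H-H^*$,
$$\mathcal L(H)-\mathcal L(H^*)=C_p(H)-C_p(H^*)+Z(B)-2(\hat\sigma^2-1)\operatorname{tr}B .\tag{8}$$
Since $|\operatorname{tr}B|\le\sqrt n\,d(B)$, we have for every $H\in\mathcal H$
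$$Z(B)-2(\hat\sigma^2-1)\operatorname{tr}B\le\alpha\|By\|^2+S_\alpha+4D/\alpha .\tag{9}$$

For $\hat\mu_Q$ we use the optimality argument of [3]. The derivative of (2) at $\hat\nu$, in the direction of the point mass at $H^*$, is nonnegative. It equals
$$\big\{C_p(H^*)-C_p(H_{\hat\nu})-\|(H_{\hat\nu}-H^*)y\|^2\big\}+\Big\{C_p(H^*)-C_p(H_{\hat\nu})-\int\|(H-H_{\hat\nu})y\|^2d\hat\nu\Big\}.$$
Hence
$$C_p(H_{\hat\nu})-C_p(H^*)\le-\frac12\int\|(H-H^*)y\|^2d\hat\nu .$$
Apply (8) to $H_{\hat\nu}$. The left side of (9) is linear in $B$, so we may integrate (9) against $\hat\nu$ with $\alpha=1/2$. This gives
$$\mathcal L(H_{\hat\nu})\le\mathcal L(H^*)+S_{1/2}+8D .$$
Taking expectations and using Lemma 3 proves the first inequality.

For $\hat\mu_C$, we have $C_p(\hat H)\le C_p(H^*)$ and $\|(\hat H-H^*)y\|^2\le2\mathcal L(\hat H)+2\mathcal L(H^*)$. By (8) and (9),
$$(1-2\alpha)\mathcal L(\hat H)\le(1+2\alpha)\mathcal L(H^*)+S_\alpha+4D/\alpha .$$
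Take $\alpha=\min\{1/4,(\Delta'/R^*)^{1/2}\}$. Since $\Delta'\ge\log2$, we have $1/\alpha\le(1+K+R^*)^2$. Lemma 3 now gives $R(\hat\mu_C)\le R^*+8\alpha R^*+C\Delta'/\alpha$, which is the second inequality. □

*Proof of Theorem 2.* We first build a block with two clusters and $2M$ rows, for any $M\ge2$. We then take independent copies.

*The design.* Let $e_1,\dots,e_M$ be the standard basis of $\mathbb R^M$, and put $a^2=\frac12\log M$. Set $\theta_0=0$, $\theta_j=ae_j$ and $u_j=\theta_j-\theta_{j-1}$. For $L>0$, define vectors in $\mathbb R^M\times\mathbb R^M$ by
$$v_i=(Le_i,u_i),\qquad w_i=(Le_i,0),\qquad i=1,\dots,M .$$
For $\Gamma>1$, the first cluster has columns $\Gamma^{-i}v_i$ and the second has columns $\Gamma^iw_i$. Together they span $\mathbb R^{2M}$.

Let $\Pi_j$ be the orthogonal projection onto
$$T_j=\operatorname{span}(v_1,\dots,v_j,w_{j+1},\dots,w_M)=\Big\{\Big(z,\ L^{-1}\sum_{i\le j}z_iu_i\Big):z\in\mathbb R^M\Big\}.$$
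At $t=(\Gamma^{2j+1},\Gamma^{-2j-1})$,
$$V_t=\sum_{i=1}^M\Gamma^{2(j-i)+1}v_iv_i^{\mathrm T}+\sum_{i=1}^M\Gamma^{2(i-j)-1}w_iw_i^{\mathrm T}.$$
The vectors spanning $T_j$ have coefficients at least $\Gamma$, and the others have coefficients at most $1/\Gamma$. Therefore $H_t\to\Pi_j$ as $\Gamma\to\infty$.

*The prior.* Let $\mu=(z,\theta_J)$, where $J$ is uniform on $\{1,\dots,M\}$. Independently of $J$, let the variables $z_i-L$ be independent with density $\tau^{-1}\cos^2(\pi x/(2\tau))$ on $[-\tau,\tau]$. Since $\sum_{i\le J}u_i=\theta_J$, the distance from $\mu$ to $T_J$ is at most $2aM\tau/L$.

Put $\delta=1/200$. Choose $\tau$ so that $M\pi^2/\tau^2\le\delta$, and then $L$ so that $(2aM\tau/L)^2\le\delta$. Then $R(\Pi_Jy)\le M+\delta$. The prior has compact support, so we can fix $\Gamma$ so large that
$$R^*(\mu)\le M+2\delta\quad\text{on the support of the prior}.\tag{10}$$

*The Bayes risk.* The prior of $z_i$ has Fisher information $\pi^2/\tau^2$. By the van Trees inequality [11], the Bayes risk for $z$ is at least $M/(1+\pi^2/\tau^2)\ge M-\delta$.

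By independence, only the last $M$ observations carry information about $J$. Let $p_1,\dots,p_M$ be its posterior probabilities. The Bayes risk for $\theta_J$ is $a^2(1-E\sum_jp_j^2)$. Let $\ell_j$ be the likelihood ratio of $N(\theta_j,I)$ to $N(0,I)$, and let $E_0$ denote expectation under $N(0,I)$. Then
$$E\sum_jp_j^2\le E\max_jp_j=\frac1ME_0\max_j\ell_j\le\frac1M\Big(\sum_jE_0\ell_j^2\Big)^{1/2}=\Big(\frac{e^{a^2}}M\Big)^{1/2}\le2^{-1/4}.$$
So the Bayes risk for $\theta_J$ is at least $(\log M)/13$. The total Bayes risk exceeds the bound in (10) by at least
$$\frac{\log M}{13}-3\delta\ge\frac{\log M}{20}.$$

*Independent copies.* Let $\kappa=\min\{\lfloor K/2\rfloor,\lfloor\rho/4\rfloor\}\ge K/8$ and $M=\lfloor\rho/(2\kappa)\rfloor\ge2$. Place $\kappa$ copies of the block on disjoint rows, with separate clusters and independent priors. Fill the remaining rows of $X$ and $\mu$ with zeros. Give each unused cluster one arbitrary column, which the oracle can ignore by taking $t_k=0$.

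On the support of the prior, $\mu$ lies in the column space of $X$ and $R^*\le\kappa(M+2\delta)\le\rho$. Bayes risks add over the blocks. Thus every estimator has average regret at least $\kappa(\log M)/20$. Since $M\ge\rho/(2K)$ and $M\ge2$, we have $e+\rho/K\le M^3$. The theorem follows. □

*Proof of Theorem 3.* We turn an estimator with small regret into a test for noisy parities. Suppose that $1\le|S_i|\le w\le q$ for all $i$. Throughout we condition on the sets, which have the same distribution under both laws. Put
$$K=2q,\qquad n=(w+1)N,\qquad\tau=10q,\qquad L=100q^2 .$$
The clusters are indexed by pairs $(j,c)$ with $1\le j\le q$ and $c=\pm1$.

*The regression problem.* Each observation, with set $\{j_1,\dots,j_\ell\}$ and sign $b$, receives its own $\ell+1$ rows. Denote their coordinate vectors by $h_1,\dots,h_\ell,o$. For each $c=\pm1$:

* for $u<\ell$, put the column $h_u-c\,h_{u+1}$ in cluster $(j_u,c)$;
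* put the column $2Lh_\ell+c\,o$ in cluster $(j_\ell,c)$.

These columns span the block. On the block, set
$$\mu=\sum_{u=1}^\ell z_uh_u+\frac b2\,o,\qquad z=(L,0,\dots,0)+\tau\zeta,\qquad\zeta\sim N(0,I_\ell),$$
with independent $\zeta$ for different blocks. Add zero rows to $X$ and $\mu$ until there are $n$ rows, and add a zero column to each empty cluster. The design does not depend on the signs $b_i$, and its entries are integers bounded by $2L=50K^2$. Since $\mu$ lies in its column space, $R^*\le n$.

*The planted law.* Let $t\to\infty$ on the clusters $(j,s_j)$, and set $t=0$ on the others. The limit belongs to $\mathcal H$. On each block it is the projection onto the $\ell$-dimensional space
$$\Big\{\sum_ux_uh_u+\Big(\frac1{2L}\sum_ux_u\prod_{v=u}^\ell s_{j_v}\Big)o:\ x\in\mathbb R^\ell\Big\}.$$
Indeed, the $\ell$ selected columns lie in this space and are linearly independent. Taking $x=z$ shows that the expected squared distance from $\mu$ to the space is at most
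$$\frac14E\Big(b-\prod_{v=1}^\ell s_{j_v}\Big)^2+\frac{\ell\tau^2}{4L^2}\le\frac1{10}+\frac1{400}.$$
Consequently,
$$E_{\rm planted}R^*\le\sum_i|S_i|+0.103N .\tag{11}$$

*The null law.* Given the design, the coordinates of $\mu$ are now independent. The Bayes risk for $z$ is $\ell\tau^2/(1+\tau^2)\ge\ell-1/100$. For the coordinate $b/2$, with observation $y_o$, the Bayes risk is
$$\frac14\{1-E\tanh^2(y_o/2)\}\ge\frac14\Big(1-\frac{Ey_o^2}4\Big)=\frac{11}{64}.$$
Hence every estimator $\tilde\mu$ based on the design, the partition and $y$ satisfies
$$E_{\rm null}\|\tilde\mu-\mu\|^2\ge\sum_i|S_i|+0.161N .\tag{12}$$

*The test.* Suppose that a polynomial-time estimator $\hat\mu$ has regret at most $N/50$ on all these problems. The test builds $X$ and $\mu$, draws $y=\mu+\epsilon$, and computes $\hat\mu$. It projects $\hat\mu$ onto the ball of radius $2\sqrt n$ around $y$, obtaining $\tilde\mu$. It then accepts with probability $U/(16n)$, where
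$$U=\min\{\|\tilde\mu-\mu\|^2,\ 16n\}.$$
All steps can be carried out in polynomial time with negligible rounding error.

If $\|\epsilon\|\le2\sqrt n$, the ball contains $\mu$, so $\|\tilde\mu-\mu\|\le\min\{\|\hat\mu-\mu\|,4\sqrt n\}$. The opposite event has probability at most $e^{-n/2}$, and on it $\|\tilde\mu-\mu\|\le2\|\epsilon\|$. Under either law, therefore,
$$E\|\tilde\mu-\mu\|^2-o(1)\le EU\le E\|\hat\mu-\mu\|^2+o(1).$$
By (11) and (12),
$$E_{\rm null}U-E_{\rm planted}U\ge0.038N-o(1).$$
For large $q$, the advantage is thus at least $1/(500(w+1))$.

*Part (i).* Take $w=q$ and $N=q^{a(a+2)}$. Some $S_i$ is empty with probability at most $N2^{-q}$, and in that case the test rejects. The assumed regret is at most $a(2q)^{a+1}N^{1-1/a}=o(N)$. The advantage is then at least of order $1/q$, contradicting Condition 1.

*Part (ii).* Take $w=3(a+1)$ and $N=q^{a+1}$. Since $R^*\le n=(3a+4)N$, the assumed regret is at most $N/100+a(2q)^a$. This is below $N/50$ for large $q$. The advantage is then bounded away from zero, contradicting Condition 2. □
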